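# Convergence orders of look-ahead disturbance attenuation tests for a switched Markov jump linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean square gain of a uniformly stable switched Markov jump linear system is bounded from above by linear matrix inequalities that look $M$ steps ahead in the sequence of transition matrices. We show that the error of this bound can have exact order $M^{-\alpha}$ if and only if $\alpha\ge2$. Each such order is attained by one scalar system with twenty stable modes and arbitrary switching between two transition matrices. For that system, nonquadratic storage functions with unlimited memory do no better in order. Each order is also attained by quadratic storage functions with $M$ steps of memory and look-ahead for a deterministic switched system with four modes.

## I. Introduction

In a switched Markov jump linear system, a Markov chain selects the system matrices, and an unknown switching sequence selects the transition matrix of the chain from a finite list. Lutz and Stilwell [1] proved that, when every mode has positive probability at all times, a uniformly stable and contractive system of this kind has a quadratic storage function depending on finitely many future transition matrices. Each look-ahead $M$ thus gives a set of linear matrix inequalities (LMIs) and an upper bound $\gamma_M$ on the worst-case gain $\gamma_*$, and $\gamma_M\to\gamma_*$. No rate is stated in [1]. We determine which polynomial rates occur.

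- For every $\alpha\ge2$, one scalar system has $\gamma_M-\gamma_*=\Theta(M^{-\alpha})$ under arbitrary switching between two transition matrices (Theorem 10). The lower bound holds for all storage functions with look-ahead $M$, quadratic or not, and with any amount of memory.
- No slower order occurs for a uniformly stable system, whatever the switching constraints (Theorem 6).
- Every order $\alpha\ge2$ also occurs for a deterministic system with four modes and arbitrary switching, when the storage function is quadratic and sees $M$ past and $M$ future modes (Theorem 14).

The rate matters because the number of LMIs grows exponentially with $M$. Since a stable system forgets its state exponentially fast, one might expect exponential convergence, which would make accuracy $\varepsilon$ cost polynomially many LMIs in $1/\varepsilon$. Our slowest system needs $\exp(\Theta(\varepsilon^{-1/2}))$ of them, although each of its modes at least halves the energy of the unforced state.

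For a time-homogeneous chain no look-ahead is needed [2], [1, Rem. 30]. For unknown time-varying transition probabilities, Zacchia Lun et al. [3] characterize stability by a joint spectral radius and show that deciding it is NP-hard. They do not treat the convergence of gain bounds.

For deterministic switching, Lee and Dullerud [4] and Essick et al. [5] give asymptotically exact gain tests with memory and look-ahead. The corresponding stability tests have relative error $O(1/M)$ [6], [7]. Philippe et al. [8] conjecture a guarantee on the same scale for the gain. Ninite et al. [9] prove convergence of related bounds on a quadratic cost without disturbances. Ahmadi and Jungers [10] give families of systems whose stability certificates must have unbounded complexity. We know of no earlier polynomial lower bound on the error of these gain tests for a fixed system under arbitrary switching.

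Three ingredients of our proofs come from elsewhere. Theorem 6 adapts the IMS localization method [11]; see [12] for localization of band matrices. Comparing the lengths of two blocks of letters through exponentially small probabilities goes back to Freivalds [13]. Representing signed weights by stochastic matrices goes back to Turakainen [14].

### Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|w\|_{2,e}^2=\sum_k\mathbf E\|w(k)\|^2$. The shift $S$ deletes the first letter of a sequence. The word $0^m$ consists of $m$ zeros. A sign $\sigma\in\{+,-\}$ is identified with $\pm1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the system and on $\alpha$.

## II. Preliminaries

Consider the system
$$
x(k+1)=A(\theta(k))x(k)+B(\theta(k))w(k),\qquad z(k)=C(\theta(k))x(k)+D(\theta(k))w(k). \tag{1}
$$
The Markov chain $\theta$ takes finitely many values, called modes, and
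$$\mathbf P\{\theta(k)=j\mid\theta(k-1)=i\}=\pi_{ij}(\psi(k)).$$
The switching sequence $\psi=(\psi(1),\psi(2),\dots)$ belongs to a set $\Psi$ of sequences over a finite alphabet. Let $\Psi_M$ be the set of words of length $M$ that occur in $\Psi$, and let $p_i(k)=\mathbf P\{\theta(k)=i\}$. Disturbances are causal, as the dissipation argument in [1] requires: for each $\psi$, $w(k)$ is a function of the modes up to time $k$.

**Definition 1.** The system is *uniformly stable* if there are $c\ge1$ and $0\le\lambda<1$ such that unforced solutions satisfy $\mathbf E\|x(k_0+k)\|^2\le c\lambda^k\|x(k_0)\|^2$ for every $\psi\in\Psi$, starting time $k_0$, starting mode and starting state. Its *gain* $\gamma_*$ is the least $\gamma$ such that $\|z\|_{2,e}\le\gamma\|w\|_{2,e}$ from the zero state, for every $\psi$, starting time and starting mode.

When all $p_i(k)$ are positive, $\gamma_*$ equals the gain from time $0$ used in [1]. To see this, multiply an input that starts at $(k_0,i)$ by the indicator of $\theta(k_0)=i$.

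**Definition 2.** A *form of order $M$* is a family of quadratic forms $X(i,r_1,\dots,r_M;\cdot)$ indexed by modes and by words in $\Psi_M$. Given $i$ and $(r_1,\dots,r_{M+1})\in\Psi_{M+1}$, write
$$
X=X(i,r_1,\dots,r_M;\cdot),\qquad \tilde X=\sum_j\pi_{ij}(r_1)X(j,r_2,\dots,r_{M+1};\cdot).
$$
Write also $x^+=Ax+Bw$ and $z=Cx+Dw$, with the matrices of mode $i$. Inequalities in this notation are required for all such indices. Let $\gamma_M$ be the infimum of the $\gamma>0$ for which a positive definite form of order $M$ satisfies
$$
\tilde X(x^+)-X(x)+\|z\|^2<\gamma^2\|w\|^2\qquad\text{for all }(x,w)\ne0. \tag{2}
$$

The sequence $\gamma_M$ is nonincreasing, and summing (2) along a trajectory gives $\gamma_*\le\gamma_M$. With $\gamma=1$, (2) is the test of Lutz and Stilwell.

**Proposition 3** (Thm. 28 of [1]). *Assume that $p_i(k)>0$ for all $\psi,i,k$. The system is uniformly stable with $\gamma_*<1$ if and only if (2) with $\gamma=1$ has a positive definite solution of some order.*

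**Proposition 4** (cf. Lem. 8 of [1]). *Let the system be uniformly stable. Choose $M_0\ge0$ with $c\lambda^{M_0+2}\le1/2$, and put $\rho=2c/(1-\lambda)$. There is a form $Y$ of order $M_0$ with*
$$\|x\|^2\le Y(x)\le\rho\|x\|^2,\qquad \tilde Y(Ax)\le Y(x)-\|x\|^2.$$

One takes $Y$ to be twice the expected energy of the first $M_0+2$ unforced states. Put $h^2=2\rho(1+2\rho)$. Young's inequality with parameter $1/(2\rho)$ gives
$$
2\tilde Y(Ax+v)-2Y(x)+\|x\|^2\le h^2\|v\|^2. \tag{3}
$$
Equivalently, the positive definite form $U=2Y-\|\cdot\|^2$ satisfies
$$
\tilde U(Ax+v)-U(x)+\|Ax+v\|^2\le h^2\|v\|^2. \tag{4}
$$
In particular, $\gamma_*$ is finite.

Our main lower bound applies to the following much larger class of certificates.

**Definition 5.** A *storage function with look-ahead $M$ at level $\gamma$* is a family of nonnegative functions $V_k(x)$ with $V_k(0)=0$, where $V_k$ may depend on $\theta(0),\dots,\theta(k)$ and $\psi(1),\dots,\psi(k+M)$, such that
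$$
\mathbf E\big[V_{k+1}(x^+)\mid\theta(0),\dots,\theta(k)\big]-V_k(x)+\|z\|^2\le\gamma^2\|w\|^2 \tag{5}
$$
for all $\psi\in\Psi$ and all $k,x,w$. Let $\underline\gamma_M$ be the infimum of the attainable levels.

Every solution of (2) gives such a function, so $\underline\gamma_M\le\gamma_M$.

## III. Switched Markov jump linear system

We first bound the error for all uniformly stable systems. We then construct the systems that attain each admissible order. The main result is Theorem 10.

### A. Upper bound

The storage function in [1] comes from a Riccati recursion with a single horizon. Here the disturbance is divided among all horizons up to $M+1$.

**Theorem 6.** *Let the system be uniformly stable, and let $\bar B,\bar C>0$ bound the norms of all $B(i)$ and all $C(i)$, respectively. Then, for $M\ge M_0$,*
$$
\gamma_M-\gamma_*\le\frac{\pi^2h^2(h+\frac12)\bar B\bar C}{(M+2)^2}.
$$

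*Proof.* Fix $\gamma>\gamma_*$ and put $L=M+1$. Define $R_0=0$ and
$$
R_l(x)=\max_w\big[\tilde R_{l-1}(x^+)+\|z\|^2-\gamma^2\|w\|^2\big],\qquad 1\le l\le L. \tag{6}
$$
By induction, the bracket is the largest expected sum of $\|z\|^2-\gamma^2\|w\|^2$ over $l$ steps, given the first input. At $x=0$ it is at most $-(\gamma^2-\gamma_*^2)\|w\|^2$. Hence the maximum exists, and $R_l$ is a positive semidefinite form of order $l-1\le M$.

Let $f_l=\sqrt{2/(L+1)}\,\sin(\pi l/(L+1))$ for $0\le l\le L+1$, and let $\Delta_l=f_{l+1}-f_l$. Then $f_0=f_{L+1}=0$, $\sum f_l^2=1$, and
$$
\tau:=\sum_{l=0}^L\Delta_l^2=2-2\cos\frac{\pi}{L+1}\le\frac{\pi^2}{(M+2)^2},\qquad \sum_{l=0}^Lf_{l+1}\Delta_l=\frac\tau2.
$$
Extend the state to $\zeta=(x,\eta_0,\dots,\eta_L)$, with dynamics
$$\eta_l^+=A\eta_{l+1}+\Delta_lx^+,\qquad \eta_{L+1}:=0.$$
Put $\xi_l=f_lx+\eta_l$, $z_l=C\xi_l+f_lDw$ and $e=\sum_lf_l\eta_l$. Substitution gives
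$$
\xi_{l-1}^+=A\xi_l+f_lBw\quad(1\le l\le L),\qquad \xi_L^+=0, \tag{7}
$$
$$
z=\sum_{l=1}^Lf_lz_l-Ce,\qquad e^+=Ae+\frac\tau2x^+-\sum_{l=0}^L\Delta_l\eta_l^+, \tag{8}
$$
where the last identity follows by writing $f_l=f_{l+1}-\Delta_l$.

Let $y$ be a mode-dependent linear function of $(\zeta,w)$, and let $a>0$. Write $y\preceq a$ if some positive semidefinite form $Q$ of order $M$ satisfies
$$\tilde Q(\zeta^+)-Q(\zeta)+\|y\|^2\le a^2\|w\|^2.$$
Taking positive combinations of forms gives two rules.

1. If $\|y\|\le\|y_1\|+\|y_2\|$, $y_1\preceq a_1$ and $y_2\preceq a_2$, then $y\preceq a_1+a_2$. Indeed, $\|y\|^2\le(a_1+a_2)(\|y_1\|^2/a_1+\|y_2\|^2/a_2)$.
2. If $y_1\preceq a_1$ and $\tilde Q(\zeta^+)-Q(\zeta)+\|y\|^2\le a^2\|y_1\|^2$ for a positive semidefinite $Q$ of order $M$, then $y\preceq aa_1$.

By (6) and (7), the form $\sum_{l=1}^LR_l(\xi_l)$ shows that $(z_1,\dots,z_L)\preceq\gamma$. Now apply (4) to $U(x)$, to $\sum_lU(\eta_l)$ and to $U(e)$ in turn. With (8) and the two rules, this gives
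$$
x^+\preceq h\bar B,\qquad \eta^+\preceq\sqrt\tau\,h^2\bar B,\qquad e^+\preceq\tau h^2(h+\tfrac12)\bar B.
$$
Adding $\|e\|^2$ to the form that certifies the last bound gives the same bound for $e$. By (8),
$$z\preceq\gamma':=\gamma+\tau h^2(h+\tfrac12)\bar B\bar C.$$

Let $Q$ certify this bound, and set $X(x)=\min_\eta Q(x,\eta)$ for each index. This is a positive semidefinite form of order $M$. At a minimizing $\eta$,
$$\tilde X(x^+)\le\tilde Q(\zeta^+)\le X(x)-\|z\|^2+\gamma'^2\|w\|^2.$$
By (3), adding a small multiple of $Y$ gives a positive definite solution of (2) at any level above $\gamma'$. Finally, let $\gamma\downarrow\gamma_*$. ∎

### B. Two tolls and a bonus

Fix $\alpha\ge2$ and put $\kappa=2\alpha/(\alpha+2)$. Then $1\le\kappa<2$ and $\kappa/(2-\kappa)=\alpha/2$.

A *block* of a binary sequence is a letter $1$ together with the run of zeros that follows it. Suppose that $\psi$ begins with $1$ and that its first two blocks have $m$ and $m'$ zeros, with $m<\infty$ and $m'\le\infty$. Put $u=2^{-m}$, $v=2^{-m'}$ and $q=u^4$. Define two *tolls* and a *bonus* by
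$$
\begin{aligned}
t_+(\psi)&=\tfrac1{32}\big[uv(u-v)^2+(m+1)u^8\big],\\
t_-(\psi)&=\tfrac1{32}\big[u^2(u-v)(u-2v)+(m+1)u^8\big],\\
b(\psi)&=2^{-10}q^\kappa .
\end{aligned} \tag{9}
$$
All three are defined to be zero if $\psi$ begins with $0$ or equals $10^\infty$.

The ratio $v/u$ never lies in $(1/2,1)$, so both quartic terms are nonnegative, and $0\le t_\sigma\le3/32$. The quartic term of $t_+$ vanishes for $m'\in\{m,\infty\}$, and that of $t_-$ vanishes for $m'\in\{m,m+1\}$. However,
$$
m'\ne m\quad\Longrightarrow\quad\max(t_+,t_-)\ge q/256. \tag{10}
$$
To check this, use $t_+$ when $v=u/2$, and $t_-$ when $v\le u/4$ or $v\ge2u$.

If two sequences share their first $k$ letters, their tolls differ by $O(2^{-k})$. Indeed, each monomial is either determined by the common prefix or is $O(2^{-k})$ on both sequences.

Repeating a block incurs a toll of order $q^2$ per step. Either sign can escape this cost, but the two signs need different changes of block length. The next lemma shows that no single sequence serves both.

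**Lemma 7.** *For every sufficiently large integer $H$, with $\epsilon=H^{-\alpha}$, there are functions $y_\pm:\{0,1\}^{\mathbb N}\to[0,1/2]$ such that*

*(a) $y_\sigma(\psi)x^2\le2(\xi-x)^2+\big(y_\sigma(S\psi)+t_\sigma(\psi)+\epsilon\big)\xi^2$ for all real $x,\xi$;*

*(b) $\max(y_+,y_-)\ge b$;*

*(c) $y_\sigma$ differs by $O(H2^{-H})$ on sequences that share their first $2H$ letters.*

*Proof.* Let $g(s)=2s/(2+s)$ for $s\ge0$. This function is increasing and $1$-Lipschitz, and
$$s-s^2/2\le g(s)\le s,\qquad g(s)x^2=\min_\xi\big[2(\xi-x)^2+s\xi^2\big].$$
Define $y_\sigma=y_\sigma^H$, where
$$
y_\sigma^0=\sqrt\epsilon,\qquad y_\sigma^{j+1}(\psi)=\max\big\{\sqrt\epsilon,\ g\big(y_\sigma^j(S\psi)+t_\sigma(\psi)\big)\big\}.
$$
The iterates are nondecreasing in $j$. They are at most $1/2$ because $g(19/32)<1/2$. Since $\sqrt\epsilon\le g(\sqrt\epsilon+\epsilon)$,
$$y_\sigma(\psi)\le y_\sigma^{H+1}(\psi)\le g\big(y_\sigma(S\psi)+t_\sigma(\psi)+\epsilon\big),$$
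which is (a). Part (c) follows from the Lipschitz property, since only the tolls at $\psi,\dots,S^{H-1}\psi$ enter.

For (b), we may assume that $\psi$ begins with $10^m1$. If $q^{2-\kappa}<1/H$, then $b\le q^\kappa\le\sqrt\epsilon$, and we are done.

Otherwise $Hq^2\ge q^\kappa$, and $\ell:=m+1=O(\log H)$. For large $H$, the integer $\nu=\lfloor H/\ell\rfloor$ therefore satisfies $\nu\ell\ge H/2$. Put $\mu=q/256$. We claim that every $\varphi$ beginning with $10^m1$ satisfies
$$
y_\sigma^{j+\ell}(\varphi)\ge\min\{y_\sigma^j(S^\ell\varphi),\mu\}+\ell q\mu/2. \tag{11}
$$
Call the minimum $s$. We have $t_\sigma(\varphi)\ge\ell q\mu$ and $\ell q\le1$. With $g^{\circ m}$ denoting the $m$-fold iterate, the left side of (11) is at least
$$
g\big(g^{\circ m}(s)+\ell q\mu\big)\ge s-m\mu^2/2+\ell q\mu-2\mu^2\ge s+\ell q\mu/2,
$$
where the last step uses $2\mu\le q/2$.

If the first $\nu$ blocks of $\psi$ all have $m$ zeros, (11) gives $y_\sigma(\psi)\ge\min\{\mu,Hq\mu/4\}$. If not, let $\varphi$ be the tail of $\psi$ starting at the last block before the first change of length. By (10), $y_\sigma^1(\varphi)\ge g(\mu)\ge\mu/2$ for one sign $\sigma$. Then (11) carries this bound back through the preceding blocks to $y_\sigma(\psi)$. In both cases,
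$$\max_\sigma y_\sigma(\psi)\ge2^{-10}\min\{q,Hq^2\}\ge b(\psi).\qquad∎$$

The two signs can nevertheless be served by two sequences with a long common prefix.

**Lemma 8.** *There is $c_0>0$ with the following property. For every sufficiently large $M$, there are a word $W=(10^m)^\nu$ of length between $M$ and $2M$, and sequences $\psi^+,\psi^-$ beginning with $W1$, such that*
$$
\beta:=b(\psi^\pm)\ge c_0M^{-\alpha/2},\qquad \sum_{k\ge0}t_\sigma(S^k\psi^\sigma)\le\frac{\beta}{64}\quad(\sigma=\pm). \tag{12}
$$

*Proof.* Take the least $m$ for which $q=16^{-m}$ satisfies $q^{2-\kappa}\le2^{-12}/M$. Minimality gives $q^\kappa\ge16^{-\kappa}(2^{12}M)^{-\alpha/2}$. It also gives $\ell=m+1=O(\log M)$, so $2\ell\le M$ for large $M$. Put $\nu=\lceil M/\ell\rceil$ and
$$
\psi^+=W\,10^\infty,\qquad\psi^-=W\,10^{m+1}\,10^{m+2}\cdots .
$$
The quartic term of $t_\sigma$ vanishes everywhere along $\psi^\sigma$. The sum in (12) is therefore at most
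$$
\frac{q^2}{32}\Big[\nu\ell+\sum_{j\ge1}(\ell+j)256^{-j}\Big]\le\frac{(M+2\ell)q^2}{32}\le2^{-16}q^\kappa=\frac\beta{64}.\qquad∎
$$

### C. Lower bound

To show that our lower bounds are exact in order, we will truncate storage functions that depend on the entire future. For forms $X(i,\psi;\cdot)$ of this kind, write $\tilde X=\sum_j\pi_{ij}(\psi(1))X(j,S\psi;\cdot)$.

**Lemma 9.** *Assume arbitrary switching, and let a positive definite form $P$ satisfy $P(A(i)x)\le P(x)/2$ for all $i,x$. Suppose that, for some $\delta>0$,*
$$
\tilde X(x^+)-X(x)+\|z\|^2\le\|w\|^2+\delta(\|x\|^2+\|w\|^2), \tag{13}
$$
*and that $|X(i,\psi;x)-X(i,\psi';x)|\le\delta\|x\|^2$ whenever $\psi,\psi'$ share their first $M$ letters. Then $\gamma_M^2\le1+O(\delta)$, with a constant independent of $M$ and $X$.*

*Proof.* Append a fixed tail to each word of length $M$ and evaluate $X$ there. The resulting form of order $M$ satisfies (13) with $O(\delta)$ in place of $\delta$. Also,
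$$P(x^+)-P(x)\le-P(x)/4+3P(Bw).$$
Adding a sufficiently large constant multiple of $\delta P$ therefore gives a solution $X'$ of (2) with $\gamma^2=1+O(\delta)$.

At $w=0$ we have $X'(x)>\tilde X'(Ax)$ for $x\ne0$. Iterating along unforced solutions, which tend to zero, shows that $X'\ge0$. The strict inequality then shows that $X'$ is positive definite. ∎

We now build a scalar system whose chain evaluates (9). The alphabet is $\{0,1\}$, switching is arbitrary, and $D=0$ in every mode.

| Mode | $A$ | $B$ | $C$ |
|---|---|---|---|
| entry | $0$ | $1$ | $0$ |
| amplifiers $+$ and $-$ | $1/\sqrt2$ | $1/\sqrt2$ | $0$ |
| fifteen registers | $1/\sqrt2$ | $0$ | $1/\sqrt2$ |
| exit $o_+$ | $0$ | $0$ | $\sqrt2$ |
| exit $o_-$ | $0$ | $0$ | $0$ |

The initial mode is uniformly distributed, and each exit jumps to a uniformly distributed mode. By induction, all $p_i(k)$ are positive. In every other row of the two transition matrices, any probability not assigned below is divided equally between the exits.

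*Registers.* A register moves only to registers and exits. Put $d(o_\sigma,\psi)=\sigma$. On registers, let $d$ be the unique bounded solution of
$$
d(i,\psi)=\tfrac12\sum_j\pi_{ij}(\psi(1))\,d(j,S\psi). \tag{14}
$$
For a register or an exit $i$, the number $1+d(i,\psi)$ is the expected unforced output energy from $x=1$. By (14), $d$ differs by $O(2^{-k})$ on sequences that share their first $k$ letters.

There are three types of register. The last column below gives $d$ at the sequence $0^m10^{m'}1\cdots$. It follows from (14) by induction on $m$, and an infinite exponent gives zero.

| Type | On letter $0$ | On letter $1$ | Value of $d$ |
|---|---|---|---|
| I$(\omega,\sigma)$ | stay with probability $2\omega$ | go to $o_\sigma$ | $\sigma\omega^m/2$ |
| II$(\omega,\omega',\sigma)$ | stay with probability $2\omega$ | go to its own copy of I$(\omega',\sigma)$ | $\sigma\omega^m\omega'^{\,m'}/4$ |
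| III, with $\omega=2^{-8}$ | stay, or go to its own copy of I$(\omega,-)$, each with probability $2\omega$ | go to $o_-$ | $-(m+1)\omega^m/2$ |

*Amplifiers.* Amplifier $\sigma$ stays where it is with probability $1/2$ on both letters. On letter $1$ it has one further transition for each term in the expansion of $-t_\sigma$:

- for a term $c\,u^av^{a'}$ with $a,a'\ge1$, it moves to a register II$(2^{-a},2^{-a'},\operatorname{sgn}c)$ with probability $2|c|$;
- for the term $-u^4/32$, it moves to a register I$(2^{-4},-)$ with probability $1/32$;
- for the term $-(m+1)u^8/32$, it moves to a shared register of type III with probability $1/32$.

These probabilities total $9/32$ for $\sigma=+$ and $12/32$ for $\sigma=-$. They use $6+5+2=13$ registers, counting the copies. By construction,
$$
\sum_{j\ne\sigma}\pi_{\sigma j}(\psi(1))\big(1+d(j,S\psi)\big)=\frac{1-t_\sigma(\psi)}2. \tag{15}
$$

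*Entry.* On both letters, the entry moves to each amplifier with probability $1/4$, and to a register II$(0,16^{-\kappa},+)$ with probability $2^{-10}$. This accounts for the last two registers. With the convention $0^0=1$, summing over registers and exits gives
$$
\sum_j\pi_{\mathrm{entry},j}\big(1+d(j,\psi)\big)=\frac12+\frac{b(\psi)}4. \tag{16}
$$

**Theorem 10.** *For every $\alpha\ge2$, the system above is scalar, has twenty modes with $|A(i)|\le1/\sqrt2$, switches arbitrarily between two transition matrices, and satisfies the hypothesis of Proposition 3. Its gain is $\gamma_*=1$, and there are $c_1,c_2>0$ such that*
$$
c_1M^{-\alpha}\le\underline\gamma_M-1\le\gamma_M-1\le c_2M^{-\alpha}\qquad\text{for all }M\ge1.
$$

*Proof.* Both $\gamma_M$ and $\underline\gamma_M$ are finite and nonincreasing, so it suffices to treat large $M$.

*Upper estimate.* Apply Lemma 7 with $H=\lfloor M/2\rfloor$. Let the coefficient of $x^2$ in $X$ be $0$ at the entry, $1-y_\sigma$ at amplifier $\sigma$, and $1+d$ elsewhere.

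At registers and exits, the left side of (13) is zero. At the entry, by (16) and Lemma 7(b), it equals
$$\big[1+\tfrac14(b-y_+-y_-)(S\psi)\big]w^2\le w^2.$$
At amplifier $\sigma$, put $\xi=(x+w)/2$, so that $x^+=\sqrt2\,\xi$. Then
$$
\tilde X(x^+)-X(x)-w^2=y_\sigma(\psi)x^2-2(\xi-x)^2-\big(y_\sigma(S\psi)+t_\sigma(\psi)\big)\xi^2\le H^{-\alpha}\xi^2,
$$
where the equality follows from (15) and the inequality from Lemma 7(a). By Lemma 7(c), Lemma 9 applies with $\delta=O(M^{-\alpha})$. Hence $\gamma_M\le1+O(M^{-\alpha})$, and $\gamma_*\le1$.

*A test input.* Start at amplifier $\sigma$ with $x=1$ and future sequence $\psi$. For $0<r<1$, apply $w=(2r-1)x$ until the chain leaves that amplifier, and $w=0$ afterwards. The chain stays for the first $k$ steps with probability $2^{-k}$, and then $x=(\sqrt2r)^k$. By (15),
$$
\|w\|_{2,e}^2=\frac{(2r-1)^2}{1-r^2},\qquad\|z\|_{2,e}^2=\sum_{k\ge0}r^{2k+2}\big(1-t_\sigma(S^k\psi)\big).
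$$
We have
$$\frac{r^2-(2r-1)^2}{1-r^2}=1-\frac{2(1-r)}{1+r}.$$
For $0<\varepsilon<1$, the choice $r=1-\sqrt\varepsilon$ therefore gives
$$
\|z\|_{2,e}^2-(1+\varepsilon)\|w\|_{2,e}^2\ge1-3\sqrt\varepsilon-\sum_{k\ge0}t_\sigma(S^k\psi). \tag{17}
$$

Now take $\psi=0^\infty$, start at the entry with $x(0)=0$ and $w(0)=1$, and continue with the test input. By (16) and (17), $\|z\|_{2,e}^2-\|w\|_{2,e}^2\ge-\frac32\sqrt\varepsilon$, while $\|w\|_{2,e}\ge1$. Letting $\varepsilon\to0$ shows that $\gamma_*=1$.

*Lower estimate.* Suppose that $V$ has look-ahead $M$ and level $\sqrt{1+\varepsilon}$, with $0<\varepsilon<1$. Take $\psi^\pm$ and $\beta$ from Lemma 8, and let $\theta(0)$ be the entry. The switching sequences $0\psi^+$ and $0\psi^-$ agree through time $M+1$, so they give the same function $V_1$.

Summing (5) from time $1$ bounds $V_1(1)$ from below by the conditional value of $\|z\|_{2,e}^2-(1+\varepsilon)\|w\|_{2,e}^2$ along either sequence. We may thus choose the sequence separately for each value of $\theta(1)$.

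- If $\theta(1)$ is amplifier $\sigma$, use $0\psi^\sigma$. By (12) and (17), $V_1(1)\ge1-3\sqrt\varepsilon-\beta/64$.
- If $\theta(1)=j$ is a register or an exit, use $0\psi^+$ and zero input. Then $V_1(1)\ge1+d(j,\psi^+)$.

Apply (5) at time $0$ with $x=0$ and $w=1$. With (16), this gives
$$
1+\varepsilon\ge\mathbf E\,V_1(1)\ge\frac12\Big(1-3\sqrt\varepsilon-\frac\beta{64}\Big)+\frac12+\frac\beta4 .
$$
Hence $\sqrt\varepsilon\ge\beta/11\ge c_0M^{-\alpha/2}/11$. A storage function at one level is also one at every higher level, so the lower estimate follows. ∎

**Remark 11.** By Theorems 6 and 10, a uniformly stable system with $\gamma_M-\gamma_*=\Theta(M^{-\alpha})$ exists exactly when $\alpha\ge2$. The obstruction in Theorem 10 needs both randomness and switching. Without switching, $M=0$ suffices [1, Rem. 30]. Without randomness, a stable minimal system has an exact storage function with no look-ahead, in general nonquadratic [8, Thm. 2.1]. With both, the storage function must provide for the worst continuation of $\psi$ at each mode, although all modes face the same continuation.

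## IV. Examples

**Example 12.** Take $\alpha=2$, so that every transition probability above is rational, and multiply the output by $1-\varepsilon$. The gain becomes $1-\varepsilon$, and the stability constants do not change. The test of Proposition 3 is feasible exactly when $(1-\varepsilon)\gamma_M<1$, where $\gamma_M$ refers to the unscaled system. By Theorem 10, as $\varepsilon\to0$ the first feasible order is $M=\Theta(\varepsilon^{-1/2})$. That test has $20\cdot2^{M+1}$ LMIs.

**Example 13.** A deterministic switched system is the special case of (1) in which the letters are the modes and $\theta(k)=\psi(k)$. We construct one with modes $0$, $1$ and two *resets*, labeled $+$ and $-$. For a mode sequence $\varphi$, let $\bar\varphi$ be the binary sequence obtained by reading each reset as $1$.

The input is $w=(w_+,w_-)$. The state $\zeta$ consists of $x=(x_+,x_-)$, with $x^+=w$, and the registers below. In every mode other than $0$, a register makes a *payment*, which is a quadratic function of its current content, and receives a *load* $\iota$.

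| Term | Update in mode $0$ | Payment in other modes | Update in other modes |
|---|---|---|---|
| $c\,u^av^{a'}$, $a'\ge1$ | $(\chi,\chi')\mapsto(2^{-a/2}\chi,\,2^{-a'/2}\chi')$ | $c\chi'^2$ | $(\iota,\chi)$ |
| $c\,u^4$ | $\chi\mapsto\chi/4$ | $c\chi^2$ | $\iota$ |
| $c\,(m+1)u^8$ | $(\chi,\chi')\mapsto(\chi,\chi+\chi')/16$ | $c\chi\chi'$ | $(\iota,\iota)$ |

There is one register for each term of each $-t_\sigma$. Its load is $w_\sigma$ in mode $1$ and zero at a reset. One more register, of the first kind, represents the bonus. It has factors $(0,4^{-\kappa})$ in mode $0$ and coefficient $c=2^{-11}$. Its load is $w_+$ at a reset and zero in mode $1$. The state has dimension $2+8+7+2=19$.

Define the supply
$$
\mathcal E(\zeta,w)=\text{(sum of payments)}-\begin{cases}2\|w-x\|^2&\text{in modes }0,1,\\ 2\|x\|^2+(w_+-\sigma w_-)^2&\text{at reset }\sigma.\end{cases}
$$
Let $P$ be a multiple of the sum of squares of the state coordinates, with double weight on $\chi$ in registers of the first kind. Then $P(A(i)\zeta)\le P(\zeta)/2$ in every mode. Choose the multiple large, and then a constant $K$ large, so that the right side of
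$$
K\|z\|^2=\mathcal E(\zeta,w)+P(\zeta)-P(\zeta^+)+K\|w\|^2 \tag{18}
$$
is positive semidefinite in every mode. Define $C(i)$ and $D(i)$ by taking a square root in (18).

Let $\gamma'_M$ be defined like $\gamma_M$, except that the quadratic form at time $k$ may depend on $\theta(k-M),\dots,\theta(k+M)$. This class contains the storage functions of [4] and [5] whose memory and look-ahead are at most $M$.

**Theorem 14.** *For every $\alpha\ge2$, the deterministic system of Example 13 has gain $1$ under arbitrary switching. Both $\gamma'_M-1$ and $\gamma_M-1$ are $\Theta(M^{-\alpha})$.*

*Proof.* Let $\varphi$ be the mode sequence from the current time on. Let $\Lambda(\varphi;\zeta)$ be the sum of all present and future payments from $\zeta$ under zero input. These quadratic forms are uniformly bounded, and they differ by $O(2^{-k})$ on sequences that share their first $k$ letters. Different loads never mix, so the table gives
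$$\Lambda(S\varphi;\zeta^+)-\Lambda(\varphi;\zeta)+\mathcal E=\mathcal E^\circ,$$
where
$$
\mathcal E^\circ=\begin{cases}-2\|w-x\|^2-\sum_\sigma t_\sigma(\bar\varphi)w_\sigma^2&\text{in modes }0,1,\\ -2\|x\|^2-(w_+-\sigma w_-)^2+\frac12b(S\bar\varphi)w_+^2&\text{at reset }\sigma.\end{cases}
$$
Write a candidate storage function as $X=(G+\Lambda+P)/K$. By (18), the nonstrict version of (2) with $\gamma^2=1+\varepsilon/K$ is equivalent to
$$
G_{k+1}(\zeta^+)-G_k(\zeta)+\mathcal E^\circ\le\varepsilon\|w\|^2, \tag{19}
$$
where $G_k$ is the form in use at time $k$.

*Upper estimate.* Take $H=\lfloor M/2\rfloor$, $\varepsilon=H^{-\alpha}$ and $G=-\sum_\sigma y_\sigma(\bar\varphi)x_\sigma^2$. In modes $0$ and $1$, (19) follows from Lemma 7(a). At reset $\sigma$, it follows from $y_\pm\le1/2$ and
$$
\tfrac12bw_+^2\le y_+w_+^2+y_-w_-^2+(w_+-\sigma w_-)^2,
$$
with all functions evaluated at $S\bar\varphi$. This inequality is clear if $y_+\ge b$. Otherwise $y_-\ge b$ by Lemma 7(b), and we use $b\le1$ and $w_+^2\le2w_-^2+2(w_+-\sigma w_-)^2$. Lemma 9 now gives
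$$\gamma'_M\le\gamma_M\le1+O(M^{-\alpha}).$$

In mode $0$, apply a constant unit input for $T$ steps from the zero state. By (18), $\|z\|_{2,e}^2=T-4/K$. Hence $\gamma_*=1$.

*Lower estimate.* Let $X$ have $M$ steps of memory and look-ahead, and satisfy (19) with $0<\varepsilon<1$. Take $W,\psi^\pm,\beta$ from Lemma 8. Consider the four mode sequences that consist of either reset at time $0$, then $W$, and then either $\psi^+$ or $\psi^-$. Use mode $0$ at negative times.

Let $T\le3M$ be the time at which $\psi^\pm$ starts. The four sequences agree from $T-M$ to $T+M$. They also have the same $\Lambda$ at time $T$, since it is determined by the prefix $10^m1$. Thus they share the form $G_T$.

A constant input $\bar w$ on $[0,T)$ drives the zero state to $Z\bar w$, where the linear map $Z$ is the same for both resets. Define the quadratic form $Q(\bar w)=G_T(Z\bar w)$ on $\mathbb R^2$.

First use reset $\sigma$ and $\bar w=(1,\sigma)$, and sum (19) over $[0,T)$. At time $0$, $\mathcal E^\circ=\beta/2$. Afterwards $w=x$, and every block is followed by one of equal length. The tolls of each sign are therefore the terms $(m+1)u^8/32$ of the blocks of $W$, which total at most $\beta/64$ by (12). Hence
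$$
Q(1,\sigma)\le-\frac\beta2+\frac\beta{32}+2\varepsilon T. \tag{20}
$$

Next let $e_+,e_-$ be the coordinate vectors. Start from $Ze_\sigma$ at time $T$, follow $\psi^\sigma$, and apply $w(T+k)=r^{k+1}e_\sigma$ with $r=1-\sqrt\varepsilon$. The state tends to zero, so summing (19) gives
$$
Q(e_\sigma)\ge-\frac{2(1-r)}{1+r}-\frac{\varepsilon r^2}{1-r^2}-\frac\beta{64}\ge-3\sqrt\varepsilon-\frac\beta{64}. \tag{21}
$$

Insert (20) and (21) in the parallelogram identity
$$Q(1,1)+Q(1,-1)=2Q(e_+)+2Q(e_-).$$
The result is $\frac78\beta\le12\sqrt\varepsilon+12M\varepsilon$. Either $\varepsilon\ge M^{-2}\ge M^{-\alpha}$, or $M\varepsilon\le\sqrt\varepsilon$ and therefore $\sqrt\varepsilon\ge\beta/28$. By (12), in both cases $\varepsilon$ is at least a positive constant times $M^{-\alpha}$. ∎

**Remark 15.** For each fixed stable system, Theorem 6 gives an error of smaller order than the $1/M$ scale in [8, Conj. 1]. Our constant depends on the system, so this does not settle that conjecture, whose scaling factor depends only on the dimension and the horizon.

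## V. Conclusion

For uniformly stable switched Markov jump linear systems, the look-ahead test of [1] has error $O(M^{-2})$, and every exact order $M^{-\alpha}$ with $\alpha\ge2$ occurs for a fixed scalar system with two transition matrices. For these systems, memory and nonquadratic storage functions cannot improve the order. The same orders occur for quadratic tests with memory and look-ahead under deterministic switching. The constructions rely on exact cancellations and say nothing about generic systems. The numbers of modes and states have not been minimized.
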